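\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\PR}{\mathbf{P}}
\newcommand{\ER}{\mathbf{E}}
\newcommand{\IR}{\mathbf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Rate}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Limit Laws for Spurious Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how often a search over all $d$-element subsets of $p$ uninformative genes yields a linear classifier with at most $m$ errors in each class.
For normal, weakly dependent genes, the number of such subsets is asymptotically Poisson, but the parameter is only an explicit fraction $\kappa<1$ of the expectation.
The reason is that the squared weights of spurious classifiers are confined to a permutohedron.
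For gene pairs, $n$ patients in two equal classes and $\ln p=o(n)$, the Bonferroni correction is off by exactly $\kappa=\frac{2}{\pi}\arcsin(\sqrt2-1)$.
If the genes share a common factor, the fraction drops to zero.
In that case, perfect separation by a pair requires of order $\sqrt n$ times more pairs, and the limit law is mixed Poisson.
\end{abstract}

\maketitle

\section{Introduction}

A diagnostic or prognostic classifier based on a few genes is often found by exhaustive search.
Every pair or triple out of thousands of genes is tried, and the combinations with the fewest errors are reported.
To judge such a classifier, one needs to know what the same search produces when no gene is related to the outcome.

Formally, let $X$ be an $n\times p$ expression matrix.
Its first $k$ rows form the class $Y$, and the other $l=n-k$ rows form the class $Z$.
Under the homogeneity hypothesis $\mathrm H_0$, all rows are independent and have the same normal distribution.
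We call a set of $d$ genes a \emph{signature}.
Let $Q$ be the probability that a given signature separates the classes linearly with at most $m$ errors in each class, and let $W$ be the number of signatures that do so.

The probability $Q$ is the subject of the paper by Zhiyanov, Shklyaev, A.~Galatenko, V.~Galatenko and Tonevitsky~\cite{Z}, where it is denoted by $\PR(\mathcal A_{\le m})$.
They bound it for $d=2$ and apply the bound, with a multiple testing correction, to gene pairs predicting breast cancer recurrence.
Earlier, Unger and Chor~\cite{UC} compared the observed number of perfectly separating pairs with the number expected by chance.
Both works rely on the probability for a single pair, which gives the Bonferroni bound
\[
 \PR(W\ge1)\le \ER W=\binom pd Q .
\]
However, signatures share genes, so the tests are dependent even when the genes are not.
What is the actual probability that the search succeeds under $\mathrm H_0$, and what do the resulting classifiers look like?

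The corresponding question for regression was answered by Fan, Shao and Zhou~\cite{FSZ}; see~\cite{FZ} for other convex losses.
For independent genes and $d\ln(pn)=o(n^{1/7})$, they showed that the largest squared multiple correlation behaves as the sum of the $d$ largest single-gene statistics.
For statistics such as the largest correlation between two genes, the picture is different: the number of exceedances is asymptotically Poisson with parameter equal to its expectation~\cite{CJ}.
Linear separability with variable selection was studied in~\cite{XOK} by the non-rigorous replica method, for $d$, $p$ and $n$ of the same order.
We are not aware of an earlier limit law for $W$.

We show that classification errors follow neither of these two patterns.
For weakly dependent genes, $W$ is asymptotically Poisson with parameter $\kappa\,\ER W$, where $0<\kappa<1$ is an explicit solid angle.
This holds for every fixed $d\ge2$, from perfect separation to accuracy close to chance, and from arbitrarily slow to exponential growth of $p$.
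For genes with a common factor, we prove that $W/\ER W\to0$ and find the limit law for perfectly separating pairs.

The underlying principle is that a structure can appear only if each of its parts does.
It is familiar from subgraph thresholds~\cite{Bol} and from generalized random energy models~\cite{BoKi}, where constraints on the parts can also reduce a Poisson intensity by a constant factor~\cite{BoKu}.
The information inequalities that arise are of the polymatroid type known from multiple-access channels~\cite{TH}.
Here the constraints depend on the weights of the classifier, and they always exclude some directions but not all.

\section{Results}

Shifting or rescaling a gene does not affect separability.
Thus, we assume that the entries of $X$ are standard normal, and we denote the correlation matrix of the genes by $\Sigma$.

\begin{definition}
A unit vector $w$ is a \emph{separating direction} for a labelled sample in $\R^d$ if some half-space $\{x:\langle w,x\rangle>c\}$ misses at most $m$ points of $Y$ and contains at most $m$ points of $Z$.
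A signature $A$ is \emph{separating} if the submatrix $X_A$ has a separating direction.
\end{definition}

By affine invariance, $Q$ is the same for all signatures with a non-singular correlation matrix.
Let $\sigma$ be the uniform probability measure on $\Sp^{d-1}$.
The separating directions of a signature $A$ form an open set.
If it is non-empty, we draw $\hat w_A$ from it uniformly, independently for different $A$.

Throughout, $d\ge2$ is fixed, $\mathrm H_0$ holds, and
\begin{equation}\label{eq:regime}
 n,p\to\infty,\qquad \frac kn\to\rho\in(0,1),\qquad
 \theta_n:=1-\frac mk-\frac ml\to\theta\in[0,1].
\end{equation}
The number $\theta_n$ is the required sensitivity plus specificity minus one.
Under the assumptions of the theorems below, $\ln p$ is of order $n\theta_n^2$ (see~\eqref{eq:scale}).
So $\theta=0$ corresponds to $\ln p=o(n)$.

\subsection{Admissible directions}

Let $G$ be a standard normal variable with density $\varphi$ and distribution function $\Phi$.
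Put $z=\Phi^{-1}(1-\rho)$ and
\[
 h_t=\Phi\Big(\frac{\sqrt t\,G-z}{\sqrt{1-t}}\Big)\quad(0\le t<1),\qquad h_1=\IR\{G>z\}.
\]
With $K(a)=a\ln\frac a\rho+(1-a)\ln\frac{1-a}{1-\rho}$, define
\[
 I(t)=\begin{cases}
 \theta^{-2}\,\ER K\big(\rho+\theta(h_t-\rho)\big),&\theta>0,\\[2pt]
 \ER(h_t-\rho)^2/\big(2\rho(1-\rho)\big),&\theta=0,
 \end{cases}
 \qquad \psi(t)=\frac{I(t)}{I(1)} .
\]
Informally, genes that carry a share $t$ of the squared weights carry a share $\psi(t)$ of the classifier's information about the labels.

\begin{definition}
A direction $w\in\Sp^{d-1}$ is \emph{admissible} if
\[
 \psi\Big(\sum_{j\in J}w_j^2\Big)<\frac{|J|}{d}
 \quad\text{for all non-empty } J\subsetneq\{1,\dots,d\}.
\]
We denote the set of admissible directions by $\Omega$ and put $\kappa=\kappa_d(\rho,\theta)=\sigma(\Omega)$.
\end{definition}

\begin{lemma}\label{lem:omega}
The function $\psi$ is continuous, convex and strictly increasing, and $\psi(t)<t$ on $(0,1)$.
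Put $t_j=\psi^{-1}(j/d)$.
Then $w\in\overline\Omega$ if and only if $(w_1^2,\dots,w_d^2)$ lies in the convex hull of the permutations of $(t_1-t_0,\dots,t_d-t_{d-1})$.
Moreover, $0<\kappa<1$, and $\kappa\le 2e^{-cd}$ for some $c=c(\rho,\theta)>0$.
\end{lemma}

\subsection{Weakly dependent genes}

The following condition covers independent genes and genes arranged in small co-expression modules.
\begin{enumerate}[label=D), ref=D]
\item\label{cond:D} Each gene is correlated with at most $p^{o(1)}$ other genes, and the eigenvalues of all $2d\times2d$ principal submatrices of $\Sigma$ are at least a constant $c_0\in(0,1)$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose that~\ref{cond:D} holds and $\ER W\to\lambda\in(0,\infty)$.
Then $W$ converges in distribution to the Poisson law with parameter $\kappa\lambda$.
In particular,
\[
 \PR(W\ge1)\to1-e^{-\kappa\lambda}.
\]
The directions $\hat w_A$ of the separating signatures converge in distribution to a Poisson process on $\Sp^{d-1}$ with intensity $\lambda\,\sigma(\,\cdot\cap\Omega)$.
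For every compact set $C$ disjoint from $\overline\Omega$, the probability that some signature has a separating direction in $C$ is $O(p^{-c})$ for some $c>0$.
\end{theorem}

Thus, the part $(1-\kappa)\lambda$ of the expectation comes from events of vanishing probability.

\subsection{Genes with a common factor}

Now let all genes be affected by one latent variable, unrelated to the classes:
\begin{equation}\label{eq:factor}
 X_{ij}=\sqrt r\,f_i+\sqrt{1-r}\,V_{ij},
\end{equation}
where $r\in(0,1)$ is fixed and all $f_i$, $V_{ij}$ are independent standard normal variables.

\begin{theorem}\label{thm:factor}
Assume~\eqref{eq:factor}.
\begin{enumerate}[label=F\arabic*), ref=F\arabic*]
\item\label{F1} If $\ER W=p^{o(1)}$, then $W/\ER W\to0$ in probability.
For every $\eps>0$, with probability tending to one, all separating directions of all signatures satisfy $|w_1+\dots+w_d|<\eps$.
\item\label{F2} Let $d=2$, $m=0$, $k=l$ and
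\[
 \binom p2\sqrt{\frac{(1+r)\,n}{r}}\Big/\binom nk\to\lambda\in(0,\infty).
\]
Then $W$ converges in distribution to the mixed Poisson law with random parameter $\lambda e^{G^2/2}$.
\end{enumerate}
\end{theorem}

In~\ref{F2}, $\ER W$ is of order $\sqrt n$ by~\eqref{eq:Qpair} below, while $W$ is bounded in probability.
Part~\ref{F1} applies as well, so the weights of every separating pair are close to $\pm(1,-1)/\sqrt2$.

\subsection{Homogeneity test}

Theorem~\ref{thm:main} calibrates the linear test of~\cite{Z} for a search over all signatures.

\begin{corollary}[Search test]\label{cor:test}
Suppose that~\ref{cond:D} holds, $\alpha\in(0,1)$, and $m$ is chosen so that
\[
 \binom pd Q\le\frac1\kappa\ln\frac1{1-\alpha}.
\]
Then the test that rejects $\mathrm H_0$ when $W\ge1$ has asymptotic size at most $\alpha$.
The size tends to $\alpha$ if the ratio of the two sides tends to one.
\end{corollary}

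\subsection{Application to gene pairs}

\begin{corollary}\label{cor:pairs}
For $d=2$, we have $\kappa=\frac2\pi\arcsin(2t_1-1)$, where $\psi(t_1)=1/2$.
If also $\rho=1/2$ and $\theta=0$, then $\psi(t)=\frac2\pi\arcsin t$ and
\[
 \kappa=\frac2\pi\arcsin(\sqrt2-1).
\]
For $d=2$, $k=l$ and $m=0$,
\begin{equation}\label{eq:Qpair}
 \ER W\sim\binom p2\sqrt2\,n\Big/\binom nk .
\end{equation}
\end{corollary}

Table~\ref{tab} lists the two extreme cases.
In both, the Bonferroni threshold can be relaxed about threefold, and the two weights of a spurious classifier differ in absolute value by a factor of less than two.

\begin{table}[h!]
\centering
\begin{tabular}{lccc}
\toprule
Regime & $t_1$ & $\kappa$ & $\sup_\Omega|w_1/w_2|$\\
\midrule
$\ln p=o(n)$, i.e., $\theta=0$ & 0.707 & 0.272 & 1.55\\
Perfect separation, $\theta=1$ & 0.765 & 0.355 & 1.80\\
\bottomrule
\end{tabular}
\medskip
\caption{Approximate constants for gene pairs and classes of equal size.}
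\label{tab}
\end{table}

\section{Materials and methods}

\subsection{Large deviations}

Suppose that $\theta_n\sqrt n\to\infty$, and put $a_n=n\theta_n^2$.
Let $\gamma$ be the standard normal law on $\R^N$, and let $\mathcal H$ be the class of open half-spaces.
For a sample from $\gamma$ with empirical distributions $\hat P_Y$ and $\hat P_Z$ in the two classes, put
\[
 \hat\nu=\big((\hat P_Y-\gamma)/\theta_n,\ (\hat P_Z-\gamma)/\theta_n\big).
\]
We regard $\hat\nu$ as an element of $\ell^\infty(\mathcal H)^2$ with the supremum norm.

Let $\rho_Y=\rho$ and $\rho_Z=1-\rho$.
If $\nu=(\nu_Y,\nu_Z)$ is a pair of signed measures of total mass zero with densities $g_y=d\nu_y/d\gamma$ satisfying $1+\theta g_y\ge0$, put
\[
 \Rate(\nu)=\begin{cases}
 \theta^{-2}\sum_y\rho_y\int(1+\theta g_y)\ln(1+\theta g_y)\,d\gamma,&\theta>0,\\[2pt]
 \frac12\sum_y\rho_y\int g_y^2\,d\gamma,&\theta=0.
 \end{cases}
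\]
Otherwise, put $\Rate(\nu)=\infty$.

The empirical process indexed by a bounded Donsker class, such as $\mathcal H$, satisfies the large and moderate deviation principles in the supremum norm~\cite{Wu}.
For our two independent samples, this means that the sets $\{\Rate\le b\}$ are compact and
\[
 \limsup a_n^{-1}\ln\PR(\hat\nu\in F)\le-\inf_F\Rate
\]
for every closed $F$, with outer probability where needed.
We use the following consequence.
\begin{enumerate}[label=LD), ref=LD]
\item\label{LD} If $F_1\supset F_2\supset\dots$ are closed and $\Rate>b$ on $\bigcap_sF_s$, then there are $s$ and $c>0$ such that $\PR(\hat\nu\in F_s)\le e^{-(b+c)a_n}$ for large $n$.
\end{enumerate}
Indeed, some $F_s$ misses the compact set $\{\Rate\le b\}$, and a finite infimum of $\Rate$ over a closed set is attained.

\subsection{Poisson approximation}

Let $\chi_u$ be finitely many indicators, each independent of the family $\{\chi_v:v\notin N_u\}$, where $u\in N_u$.
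Put
\[
 b_1=\sum_u\sum_{v\in N_u}\ER\chi_u\,\ER\chi_v,\qquad
 b_2=\sum_u\sum_{v\in N_u\setminus\{u\}}\ER\chi_u\chi_v .
\]
By the Chen--Stein theorem~\cite[Theorem 2]{AGG}, the total variation distance between $(\chi_u)$ and a family of independent Poisson variables with the same means is at most $4(b_1+b_2)$.

\subsection{Numerical values}

The second row of Table~\ref{tab} was obtained by solving $\ER K(h_t)=\frac12\ln2$, with the expectation evaluated by the trapezoidal rule.
No proof depends on these values.

\section{Discussion}

Each gene of a signature is chosen from $p$ candidates, so selection can supply it with about $\ln p$ nats of information about the labels.
When $\ER W$ is of constant order, a separating signature needs all $d\ln p$ nats.
Unbalanced weights demand more from some of the genes than selection can supply.
The expectation $\ER W$ counts such classifiers, although a typical matrix contains none.

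Balanced weights remain possible because $\psi(t)<t$, i.e., a thresholded sum holds more information than its terms do separately.
At an admissible direction, each gene uses strictly less than its $\ln p$ nats.
This distinguishes classification errors from least squares, where the best spurious fit is assembled from the individually most extreme genes~\cite{FSZ}.

A common factor is not selected at all, so a spurious classifier has to cancel it.
For pairs, this leaves the difference of two standardized expression levels, which resembles the top-scoring pair rule of~\cite{Gem}.
Hence, opposite weights of similar size do not by themselves indicate a biological interaction.

The results are asymptotic, and we have not proved rates of convergence.
They describe the case where all genes are uninformative.
The value of $\kappa$ relies on normality.
Validation of one fixed signature on an independent dataset, as performed in~\cite{Z} for IGFBP6 and ELOVL5, involves no search and is not affected.

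\section{Proofs}

For a unit vector $w\in\R^N$, let $H_w=\{x:\langle w,x\rangle>z\}$, so that $\gamma(H_w)=\rho$.
Let $\nu^w$ be the pair of measures with densities
\[
 g^w_Y=\frac{\IR_{H_w}-\rho}{\rho},\qquad g^w_Z=-\frac{\IR_{H_w}-\rho}{1-\rho}.
\]
The map $w\mapsto\nu^w$ is continuous.
For a set $J$ of coordinates, denote the marginal of $\nu$ by $\nu|_J$.
Taking marginals does not increase the norm.

Write $\|w_J\|^2=\sum_{j\in J}w_j^2$.
The conditional expectation of $\IR_{H_w}$ given $x_J$ is distributed as $h_t$ with $t=\|w_J\|^2$.
Substituting it for $\IR_{H_w}$ in the densities, we get
\begin{equation}\label{eq:marginal}
 \Rate(\nu^w|_J)=I(\|w_J\|^2),\qquad \Rate(\nu^w)=I(1).
\end{equation}

Next, every $\nu$ of finite rate on $\R^{A\cup A'}$ satisfies
\begin{equation}\label{eq:super}
 \Rate(\nu)+\Rate(\nu|_{A\cap A'})\ge\Rate(\nu|_A)+\Rate(\nu|_{A'}).
\end{equation}
For $\theta>0$, the difference of the two sides is a positive combination of the conditional mutual informations of $x_{A\setminus A'}$ and $x_{A'\setminus A}$ given $x_{A\cap A'}$ under the laws $\gamma+\theta\nu_y$.
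For $\theta=0$, it equals $\frac12\sum_y\rho_y\|(1-E_A)(1-E_{A'})g_y\|^2_{L^2(\gamma)}$, where $E_A$ is the conditional expectation given $x_A$.

\begin{proof}[Proof of Lemma~\ref{lem:omega}]
Continuity follows from bounded convergence.
Take $w\in\Sp^3$ with squared coordinates $t,s,s,1-t-2s$, and apply~\eqref{eq:super} to $\nu^w|_{\{1,2,3\}}$ with $A=\{1,2\}$ and $A'=\{1,3\}$.
This gives $I(t+2s)+I(t)\ge2I(t+s)$, so $\psi$ is convex.
Since $\psi(0)=0<\psi(t)$ for $t>0$, it is strictly increasing.

Now take $w=(1,1)/\sqrt2$, $A=\{1\}$ and $A'=\{2\}$.
Equality in~\eqref{eq:super} would make $1+\theta g_Y^w$ a product of functions of one coordinate if $\theta>0$, and $g_Y^w$ a sum of such functions if $\theta=0$.
Both are refuted by axis-parallel rectangles with exactly three vertices in $H_w$.
Thus, $\psi(1/2)<1/2$, and by convexity $\psi(t)<t$ on $(0,1)$.

Consequently, the open set $\Omega$ contains $(1,\dots,1)/\sqrt d$, so $\kappa>0$.
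It misses a neighbourhood of $(1,0,\dots,0)$, so $\kappa<1$.
Its defining inequalities $\|w_J\|^2<t_{|J|}$ are linear in the squared coordinates, and hence $\overline\Omega$ is given by their non-strict versions.
The increments $t_j-t_{j-1}$ are non-increasing, so Rado's theorem~\cite{Rado} identifies this polytope with the stated convex hull.

Finally, Pinsker's inequality gives
\[
 I(t)\ge2\operatorname{Var}h_t\ge2\operatorname{Cov}(h_t,G)^2=2t\varphi(z)^2.
\]
Therefore, $\max_jw_j^2\le M/d$ on $\Omega$, where $M$ does not depend on $d$.
Writing $w=\zeta/\|\zeta\|$ with a standard normal $\zeta\in\R^d$, we obtain
$\kappa\le\PR(\|\zeta\|^2>2d)+\PR(G^2\le2M)^d\le2e^{-cd}$.
\end{proof}

The next lemma shows that a separating direction essentially determines the empirical distributions of both classes.

\begin{lemma}\label{lem:shape}
Suppose that $\theta_n\sqrt n\to\infty$.
For all $N$ and $\delta>0$, there is $c>0$ such that, for a standard normal sample in $\R^N$ and large $n$,
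\[
 \PR\big(\|\hat\nu-\nu^w\|>\delta\text{ for some separating direction }w\big)\le e^{-(I(1)+c)a_n}.
\]
Moreover, $Q=e^{-(I(1)+o(1))a_n}$.
\end{lemma}

\begin{proof}
Suppose that the event occurs.
After a small perturbation of $w$, the projections of the points on $w$ are distinct.
As in~\cite[proof of Lemma 1]{Z}, translate the half-space until it contains exactly $k$ points.
The two error counts become equal, and the larger one does not grow.
With $\rho_n=k/n$, the resulting half-space $H$ and $\nu=\hat\nu$ satisfy
\begin{equation}\label{eq:constraints}
\begin{gathered}
 \nu_Y(H)-\nu_Z(H)\ge1,\qquad \|\nu-\nu^w\|\ge\delta,\\
 \gamma(H)+\theta_n\big(\rho_n\nu_Y(H)+(1-\rho_n)\nu_Z(H)\big)=\rho_n .
\end{gathered}
\end{equation}
Let $D_n$ be the set of all $\nu$ satisfying~\eqref{eq:constraints} for some $H$ with inner unit normal $w$.
Let $F_s$ be the closure of $\bigcup_{n\ge s}D_n$.
By~\ref{LD}, it suffices to show that $\Rate>I(1)$ on $\bigcap_sF_s$.

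Take $\nu$ of finite rate in this intersection.
Along a subsequence, it is a limit of elements of $D_n$ whose normals converge and whose thresholds converge in $[-\infty,\infty]$.
Since $\nu_Y$ and $\nu_Z$ are absolutely continuous, $\nu$ satisfies~\eqref{eq:constraints} for the limiting $H$ and $w$, with $\rho,\theta$ in place of $\rho_n,\theta_n$.
The first inequality shows that $H$ is neither empty nor the whole space.

Let $\theta=0$.
Then $\gamma(H)=\rho$, so $H=H_w$.
We have
\[
 \sum_y\rho_y\int g_y\,g_y^w\,d\gamma=\nu_Y(H)-\nu_Z(H)\ge1,\qquad
 \sum_y\rho_y\int(g_y^w)^2\,d\gamma=1.
\]
By the Cauchy--Schwarz inequality, $\Rate(\nu)\ge1/2=I(1)$, with equality only for $\nu=\nu^w$.

Let $\theta>0$, and put $\mu_y=\gamma+\theta\nu_y$.
The constraints give $\mu_Y(H)=\rho+\theta'(1-\rho)$ and $\mu_Z(H)=\rho-\theta'\rho$ for some $\theta'\ge\theta$.
Jensen's inequality on $H$ and on its complement yields
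\begin{align*}
 \theta^2\Rate(\nu)\ge{}&\rho K\big(\rho+\theta'(1-\rho)\big)+(1-\rho)K(\rho-\theta'\rho)\\
 &+\rho\ln\frac{\rho}{\gamma(H)}+(1-\rho)\ln\frac{1-\rho}{1-\gamma(H)}.
\end{align*}
The first line on the right is at least $\theta^2I(1)$, and the second is non-negative.
The equality $\Rate(\nu)=I(1)$ requires $\theta'=\theta$, $\gamma(H)=\rho$, and densities that are constant on $H$ and on its complement.
Again, this means $\nu=\nu^w$.
In both cases $\|\nu-\nu^w\|\ge\delta$ excludes equality, which proves the first claim.

The upper bound on $Q$ follows from the first claim and~\ref{LD}, applied to shrinking closed neighbourhoods of the compact set $\{\nu^w:w\in\Sp^{d-1}\}$ and any $b<I(1)$.
For the lower bound, one fixed direction gives
\begin{equation}\label{eq:hyper}
 Q\ge\sum_{h\le m}\binom kh\binom lh\Big/\binom nk .
\end{equation}
If $\theta>0$, the term $h=m$ equals $e^{-(I(1)+o(1))a_n}$ by Stirling's formula.
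If $\theta=0$, the same formula shows that each term with $m-\sqrt n\le h\le m$ equals $n^{-1/2}e^{-(1/2+o(1))a_n}$, and we sum these terms.
\end{proof}

Suppose that $\ER W=p^{o(1)}$, i.e., $Q=p^{-d+o(1)}$.
The right side of~\eqref{eq:hyper} is the hypergeometric distribution function at $m=(1-\theta_n)kl/n$, and it tends to zero.
This law has mean $kl/n$ and variance of order $n$, so the central limit theorem forces $\theta_n\sqrt n\to\infty$.
By Lemma~\ref{lem:shape},
\begin{equation}\label{eq:scale}
 e^{I(1)a_n}=p^{d+o(1)}.
\end{equation}

Given a compact set $B\subset\Omega$ and $\delta>0$, call an $n\times d$ matrix \emph{typical} if $\|\hat\nu-\nu^w\|\le\delta$ for some $w\in B$.

\begin{lemma}\label{lem:overlap}
Assume that $\theta_n\sqrt n\to\infty$ and~\eqref{eq:scale} holds.
For every compact $B\subset\Omega$, there are $\delta,\eps>0$ with the following property.
Let $U$ and $U'$ be jointly normal $n\times d$ matrices, each with independent standard entries, and let $n$ be large.
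\begin{enumerate}[label=(\alph*)]
\item If they share the columns in $J$, $0<|J|<d$, and are otherwise independent, then both are typical with probability at most $p^{-2d+|J|-\eps}$.
\item If they share all columns but one, and in that column the corresponding entries form independent pairs with correlation $1-c_0$, then both are typical with probability at most $p^{-d-\eps}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The rows of $U$ and $U'$ are the images of a standard normal sample in $\R^N$ under two fixed linear maps $\Pi$ and $\Pi'$.
Here $N=2d-|J|$ in (a), and $N=d+1$ in (b).
Let $F_s$ be the set of $\nu$ whose images under both maps lie within $1/s$ of $\{\nu^w:w\in B\}$.
Take $\nu\in\bigcap_sF_s$ of finite rate.
Its images are $\nu^w$ and $\nu^{w'}$ for some $w,w'\in B$.

In (a), relations~\eqref{eq:marginal} and~\eqref{eq:super} give
\[
 \Rate(\nu)\ge I(1)\big(2-\psi(\|w_J\|^2)\big)>I(1)\big(2-|J|/d\big).
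\]

In (b), Jensen's inequality gives $\Rate(\nu)\ge I(1)$.
By strict convexity, equality requires $g_Y=g_Y^w\circ\Pi=g_Y^{w'}\circ\Pi'$ almost everywhere, and hence $\Pi^{\top}w=\Pi'^{\top}w'$.
Then $w$ vanishes at the unshared column.
This is impossible in $\Omega$, since the other $d-1$ coordinates would give $\psi(1)<1$.
Thus, $\Rate(\nu)>I(1)$.

In both cases, \ref{LD} and~\eqref{eq:scale} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a set of genes \emph{free} if its genes are pairwise uncorrelated.
By~\ref{cond:D}, only a fraction $p^{-1+o(1)}$ of the signatures are not free, and each is separating with probability $Q$.
So we may discard them at the cost of probability $p^{-1+o(1)}$.
For a free signature, the law of $X_A$ is invariant under rotations of $\R^d$.
Hence, for every Borel set $T$,
\begin{equation}\label{eq:uniform}
 \PR(A\text{ is separating},\ \hat w_A\in T)=Q\,\sigma(T).
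\end{equation}

\emph{Step 1. Inadmissible directions.}
Let $C$ be compact and disjoint from $\overline\Omega$.
It is covered by the compact sets
\[
 C_J=\{w\in C:\ \psi(\|w_J\|^2)\ge|J|/d+\eta\},\qquad 0<|J|<d,
\]
for some $\eta>0$.
By~\eqref{eq:marginal}, we have $\Rate>I(1)|J|/d$ on the compact set $\mathcal M_J=\{\nu^w|_J:w\in C_J\}$.
By~\ref{LD} and~\eqref{eq:scale}, there are $\delta,c>0$ such that a given free $|J|$-tuple of genes has $\hat\nu$ within $\delta$ of $\mathcal M_J$ with probability at most $p^{-|J|-c}$.
Thus, with probability $1-O(p^{-c})$, no such tuple exists for any $J$.

On this event, a free signature with a separating direction $w\in C$ must have $\|\hat\nu-\nu^w\|>\delta$.
By Lemma~\ref{lem:shape} and~\eqref{eq:scale}, the expected number of free signatures with such a separating direction is $O(p^{-c'})$ for some $c'>0$.
This proves the last claim of the theorem.

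\emph{Step 2. Admissible directions.}
Let $B\subset\Omega$ be compact, and take $\delta,\eps$ from Lemma~\ref{lem:overlap}.
For a free signature $A$, let $\chi_A$ indicate that $A$ is separating, $\hat w_A\in B$, and $X_A$ is typical.
By Lemma~\ref{lem:shape}, the last requirement removes $o(1)$ signatures in expectation.
So, by~\eqref{eq:uniform}, for every Borel set $T\subset B$,
\begin{equation}\label{eq:mean}
 \sum_A\ER\big(\chi_A\,\IR\{\hat w_A\in T\}\big)\to\lambda\sigma(T).
\end{equation}

For free signatures $A$ and $A'$, let $J\subset A$ consist of the genes that are equal to or correlated with a gene of $A'$.
Define $J'\subset A'$ symmetrically.
Call $A$ and $A'$ neighbours if these sets are non-empty.
By normality, $\chi_A$ is independent of the family of indicators of its non-neighbours.
The number of pairs with $|J|=j$ and $|J'|=j'$ is at most
\begin{equation}\label{eq:count}
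 p^{2d-\max(j,j')+o(1)}.
\end{equation}
In particular, $b_1\le p^{2d-1+o(1)}Q^2\to0$.

We turn to $b_2$.
The matrices $X_{A\setminus J}$, $X_{A'\setminus J'}$ and $X_{J\cup J'}$ are independent.
Therefore,
\[
 \ER\chi_A\chi_{A'}=\ER\big[\ER(\chi_A|X_J)\,\ER(\chi_{A'}|X_{J'})\big]
 \le\|\ER(\chi_A|X_J)\|_2\,\|\ER(\chi_{A'}|X_{J'})\|_2 .
\]
If $0<j<d$, then $\|\ER(\chi_A|X_J)\|_2^2$ is at most the probability that two copies of $X_A$, conditionally independent given $X_J$, are both typical.
By Lemma~\ref{lem:overlap}(a), this is at most $p^{-2d+j-\eps}$.
If $j=d$, the squared norm is at most $Q=p^{-2d+j+o(1)}$.
The same bounds hold for $A'$.
So, unless $j=j'=d$,
\[
 \ER\chi_A\chi_{A'}\le p^{-2d+(j+j')/2-\eps/2+o(1)}.
\]

Let $j=j'=d$ and $A\ne A'$.
Choose a gene $g\in A'\setminus A$.
By~\ref{cond:D}, the covariance matrix of $A\cup A'$ stays positive semidefinite when $c_0$ is subtracted from its entry $(g,g)$.
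Hence, we can write $X_g=\sqrt{1-c_0}\,\zeta+\sqrt{c_0}\,\zeta'$ with standard normal columns $\zeta,\zeta'$, where $\zeta'$ is independent of $\zeta$ and of the other genes of $A\cup A'$.
Since $A'$ is free, $\zeta$ is independent of $X_{A'\setminus\{g\}}$.
By Lemma~\ref{lem:overlap}(b),
\[
 \ER\chi_A\chi_{A'}\le Q^{1/2}\,\|\ER(\chi_{A'}|\zeta,X_{A'\setminus\{g\}})\|_2\le p^{-d-\eps/2+o(1)}.
\]
Together with~\eqref{eq:count}, these bounds give $b_2\le p^{-\eps/2+o(1)}$.

Take disjoint Borel sets $T_1,\dots,T_S\subset B$ and apply the Chen--Stein theorem to the indicators $\chi_A\IR\{\hat w_A\in T_s\}$.
Splitting the indicators in this way does not increase $b_1$ or $b_2$.
By~\eqref{eq:mean}, the numbers of directions $\hat w_A$ in $T_1,\dots,T_S$ converge to independent Poisson variables with parameters $\lambda\sigma(T_s)$.

\emph{Step 3. The boundary.}
The boundary of $\Omega$ lies in finitely many sets $\{\|w_J\|^2=t_{|J|}\}$, so it is $\sigma$-null.
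Thus, $B$ and $C$ can be chosen so that the complement of $B\cup C$ has arbitrarily small measure.
By~\eqref{eq:uniform}, the expected number of directions $\hat w_A$ in this complement is then arbitrarily small.
Steps 1 and 2 now give the convergence of the point process and of its total mass $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor},~\ref{F1}]
Relation~\eqref{eq:scale} holds.
For a unit vector $w$, the correlation of the score $X_Aw$ with $f$ equals
\[
 \varrho(w)=\frac{\sqrt r\,\sum_jw_j}{\sqrt{1-r+r(\sum_jw_j)^2}} .
\]
A fixed linear map turns $(X_A,f)$ into a standard normal sample in $\R^{d+1}$ whose last coordinate is $f$.
A separating direction $w$ of $X_A$ becomes a separating direction $\tilde w$ with last coordinate $\varrho(w)$.

Fix $\eta>0$.
If $|\varrho(w)|\ge\eta$, the last marginal of $\nu^{\tilde w}$ is non-zero by~\eqref{eq:marginal}.
By compactness, its norm is at least $2\delta$ for some $\delta=\delta(\eta)>0$.
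Apply Lemma~\ref{lem:shape} with $N=d+1$ and take the union bound over signatures.
With probability tending to one, every separating direction of every signature satisfies $\|\hat\nu-\nu^{\tilde w}\|\le\delta$.

The last marginal of $\hat\nu$ depends on $f$ alone, so it is the same for all signatures.
It tends to zero in probability, because $\theta_n\sqrt n\to\infty$.
Thus, with probability tending to one, all separating directions have $|\varrho(w)|<\eta$.
This proves the claim about the weights.

Now standardize $X_A$ alone and choose a separating direction uniformly in the new coordinates.
There~\eqref{eq:uniform} holds, and $\varrho$ is a fixed non-zero linear function on the sphere.
So the expected number of separating signatures all of whose separating directions have $|\varrho|<\eta$ is at most $\sigma(|\varrho|<\eta)\,\ER W$.
We apply Markov's inequality and let $\eta\to0$.
\end{proof}

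\begin{proof}[Proof of Theorem~\ref{thm:factor},~\ref{F2}]
Put $y_i=1$ on $Y$ and $y_i=-1$ on $Z$.
The variable $\xi_n=n^{-1/2}\sum_iy_if_i$ is standard normal.
By Skorokhod's representation theorem, it suffices to condition on a sequence of vectors $f$ such that $\xi_n\to\xi$, $\max_i|f_i|\le\ln n$, and the empirical distribution of $f$ in each class converges to $\mathcal N(0,1)$ together with its second moment.
We show that the conditional law of $W$ tends to the Poisson law with parameter $\lambda e^{\xi^2/2}$.
All probabilities below are conditional on $f$.

\emph{Step 1. One pair.}
Let $V_1,V_2$ be the first two columns of $V$.
Put
\[
 u=\frac{V_1-V_2}{\sqrt2},\qquad v=\frac{V_1+V_2}{\sqrt2},\qquad \tau=\sqrt{\frac{2r}{1-r}} .
\]
Up to a linear map, genes 1 and 2 give the planar points $(u_i,v_i+\tau f_i)$.
For an angle $\omega$, let
\[
 s_i=u_i\cos\omega+(v_i+\tau f_i)\sin\omega,\qquad s_i'=ds_i/d\omega .
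\]
These are independent normal variables with unit variances and means $\tau f_i\sin\omega$ and $\tau f_i\cos\omega$.

We use the breaking line of~\cite{Z}.
If the classes are separable, the separating angles form one open arc.
Almost surely, its initial point is the unique $\omega$ for which there are $i\in Y$, $j\in Z$ and $c$ such that
\[
 s_i=s_j=c,\qquad s'_i>s'_j,\qquad y_h(s_h-c)>0\quad\text{for }h\ne i,j.
\]
Conversely, the existence of such an $\omega$ implies separability.
The change of variables from $(\omega,c,s'_i,s'_j)$ to the points $i$ and $j$ has Jacobian $s_i'-s_j'$.
With $\beta_h=\tau f_h\sin\omega-c$, the probability of separability is therefore
\begin{equation}\label{eq:Qf}
 Q_f=\int_0^{2\pi}\!\!\int_\R D(\omega,c)\prod_{h\le n}\Phi(y_h\beta_h)\,dc\,d\omega,
\end{equation}
where
\[
 D(\omega,c)=\sum_{i\in Y,\,j\in Z}\frac{\varphi(\beta_i)\varphi(\beta_j)}{\Phi(\beta_i)\Phi(-\beta_j)}\,
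 \ER\big(\sqrt2\,G+\tau(f_i-f_j)\cos\omega\big)_+ .
\]

The function $\ln(2\Phi(t))$ is concave and equals $\sqrt{2/\pi}\,t-t^2/\pi+O(|t|^3)$ near zero.
Since $\sum_hy_h=0$,
\[
 L_n(x_1,x_2):=\sum_h\ln\Big(2\Phi\Big(y_h\frac{x_1f_h-x_2}{\sqrt n}\Big)\Big)
 \to\sqrt{\frac2\pi}\,\xi x_1-\frac{x_1^2+x_2^2}{\pi}
\]
locally uniformly.
The functions $L_n$ are concave, so $L_n\le M-|x_1|-|x_2|$ for some $M$ and all large $n$.

On $|\omega|\le\pi/2$, substitute $\omega=x_1/(\tau\sqrt n)$ and $c=x_2/\sqrt n$.
The product in~\eqref{eq:Qf} becomes $2^{-n}\exp L_n(\tau\sqrt n\sin\omega,x_2)$.
For fixed $x_1$ and $x_2$,
\[
 \frac{D}{k^2}\to\frac2\pi\,\ER\big(\sqrt{2(1+\tau^2)}\,G\big)_+=\frac2\pi\sqrt{\frac{1+\tau^2}{\pi}} .
\]
The inequality $\varphi(t)/\Phi(t)\le1+|t|$ gives $D/k^2=O\big((1+|x_2|)^2\big)$ uniformly.
Also, $|\sin\omega|\ge2|\omega|/\pi$, so dominated convergence applies.
The limit of $e^{L_n}$ has integral $\pi^2e^{\xi^2/2}$.
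The half-circle around $\omega=\pi$ gives the same limit, and hence
\[
 Q_f\sim2\cdot\frac{2^{-n}k^2}{\tau n}\cdot\frac2\pi\sqrt{\frac{1+\tau^2}{\pi}}\cdot\pi^2e^{\xi^2/2}
 \sim\sqrt{\frac{(1+r)\,n}{r}}\;e^{\xi^2/2}\Big/\binom nk .
\]
Thus, $\binom p2Q_f\to\lambda e^{\xi^2/2}$.
The same domination shows that the region where $|\sin\omega|>n^{-1/3}$ or $|c|>n^{-1/3}$ contributes $o(Q_f)$.

\emph{Step 2. Many pairs.}
Suppose that the pair separates the classes with $|\sin\omega|\le n^{-1/3}$ and $|c|\le n^{-1/3}$.
Then every $h$ with $y_hu_h\cos\omega\le0$ satisfies
\[
 |u_h|\le2n^{-1/3}(1+|v_h|+\tau\ln n).
\]
For different $h$, these inequalities define independent events of probability $O(n^{-1/4})$.
More than $m'=\lfloor n/\sqrt{\ln n}\rfloor$ of them occur with probability at most $2^nO(n^{-1/4})^{m'}=o(p^{-2})$.
Otherwise, one of the vectors in $B=\{\pm(1,-1)/\sqrt2\}$ is a separating direction for $(V_1,V_2)$ with $m'$ errors allowed.

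We apply Lemmas~\ref{lem:shape} and~\ref{lem:overlap} to the matrix $V$, with $m'$ in place of $m$.
Here $\theta=1$, $a_n\sim n$ and $I(1)=\ln2$, so~\eqref{eq:scale} holds.
By Lemma~\ref{lem:omega}, $B\subset\Omega$.
Let $\chi_{ij}$ indicate that the genes $i,j$ separate the classes and $(V_i,V_j)$ is typical.
This does not depend on the order of $i$ and $j$.

By Lemma~\ref{lem:shape} and the estimates above, $\ER(W-\sum_{i<j}\chi_{ij})\to0$.
Each $\chi_{ij}$ depends only on the columns $V_i$ and $V_j$.
We have $b_1=O(p^3Q_f^2)\to0$, and Lemma~\ref{lem:overlap}(a) gives $b_2=O(p^3\cdot p^{-3-\eps})\to0$.
The Chen--Stein theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Pass to a subsequence along which $\ER W$ converges to some $\lambda\le-\kappa^{-1}\ln(1-\alpha)$.
If $\lambda=0$, use Markov's inequality.
Otherwise, use Theorem~\ref{thm:main}.
\end{proof}

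\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
The direction $(\cos\omega,\sin\omega)$ is admissible if and only if $|\cos2\omega|<2t_1-1$.
This gives the formula for $\kappa$.

For $\rho=1/2$, the moment $\ER h_t^2$ is the probability that two standard normal variables with correlation $t$ are both positive.
It equals $\frac14+\frac1{2\pi}\arcsin t$.
So, for $\theta=0$, we get $\psi(t)=\frac2\pi\arcsin t$ and $t_1=1/\sqrt2$.

Finally, for $m=0$, formula~\eqref{eq:Qf} with $\tau=0$ reduces to the identity from~\cite{Z}:
\[
 Q=2\sqrt\pi\,kl\int_\R\Phi^{l-1}(1-\Phi)^{k-1}\varphi^2\,dx
 =2\sqrt\pi\,n\;\ER\varphi\big(\Phi^{-1}(R)\big)\Big/\binom nk,
\]
where $R$ has the $\mathrm{Beta}(l,k)$ distribution.
For $k=l$, we have $R\to1/2$ in probability, which gives~\eqref{eq:Qpair}.
\end{proof}

\end{document}
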